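\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\Sn}{\mathcal{S}_N}
\newcommand{\WM}{\mathcal{W}}
\newcommand{\ROW}{\mathcal{R}}
\newcommand{\imT}{\mathcal{T}}
\DeclareMathOperator{\mimg}{img}

\title{Embedding Multi-Population Replicator Dynamics\\ One Population at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the two embedding theorems of Boll, Cassel,
Albers, Petra and Schn\"orr. For finitely many populations with finitely many
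strategies, the theorems say that forming the product distribution embeds a
product of open simplices into one open simplex, isometrically for the
Fisher-Rao metrics, and that it turns multi-population replicator dynamics
with any payoff function into single-population replicator dynamics. By
linearity, it suffices to let one population move while the others rest. The
joint state is then a rank-one matrix with one constant factor, and each of
the required identities takes one line. No auxiliary lemma is needed.
\end{abstract}

\noindent\textbf{Keywords:} Replicator dynamics, Assignment Flows, Wright
Manifold, Fisher-Rao Metric

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Overview, Contribution}

The \emph{replicator equation} \citep{Taylor1978,Hofbauer1998} describes how
selection changes the frequencies of strategies in a large population. When
$n$ choices among $c$ strategies are made side by side, two models are in use.
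\begin{itemize}
\item \emph{Multi-population dynamics} track $n$ distributions, one for each
choice. The \emph{assignment flows} of \citet{Astroem2017} belong to this
class.
\item \emph{Multi-game dynamics} \citep{Hashimoto2006} track one distribution
on all $c^n$ combinations of choices, and add up the payoffs of the choices.
\end{itemize}

\citet{Boll2024} connect these models by the map $T$ which sends $n$
distributions to their product. Their main result, the \emph{Multi-Population
Embedding Theorem} (Theorem~3.5 there), shows for every payoff function that
$T$ carries multi-population replicator dynamics to single-population ones.
It extends the linear case treated by \citet{Boll2021}. A companion result
(Theorem~3.1 there) shows that $T$ is an isometric embedding which is inverted
by marginalization. That the Fisher metric of product distributions is a
product metric is classical; see \citet[Section~5]{Montufar2014}.
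\citet{Mueller2024} quote the isometry and the invariance of the image of $T$
in their analysis of gradient flows in multi-player games.

The proof of the main result by \citet{Boll2024} is the only one in this
generality that we know of. It moves all populations at once. The $n$-fold
product is differentiated and written in terms of relative growth rates, and
the resulting sum of $n$ mean payoffs is identified with the joint mean payoff
by an adjointness lemma and the inversion formula for $T$.

The present paper proves both theorems in full without these steps. Although
the payoff may depend on the state in any way, the identity behind the main
result is \emph{linear in the value of the payoff}. So we may assume that only
one population is paid. If $w$ is its state, $x$ its payoff vector and $q$ the
joint state of all the others, then the identity reads
\begin{equation}\label{eq:idea}
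  R_{wq^\top}[x\eins^\top] = (R_w x)\,q^\top ,
\end{equation}
where $R$ is the replicator operator. This follows by inserting the definition
of $R$. The same reduction gives the isometry. Table~\ref{tab:comparison}
lists what is replaced.

\begin{table}[ht]
\centering
\caption{Ingredients of the proofs. Numbers in the middle column refer to
\citet{Boll2024}. The right column relies only on the definitions, rewritten
in \eqref{eq:unfolded}.}\label{tab:comparison}
\smallskip
\begin{tabular}{@{}lp{8.2cm}l@{}}
\toprule
Assertion & Original proof & This paper\\ \midrule
Dynamics & Formula for $dT$ (Lemma~A.4), adjointness (Lemma~3.4), inversion
  formula (Section~B.1), computation of Section~B.4
  & \eqref{eq:inverse}, \eqref{eq:main_line}\\
Embedding & Inversion formula, Lemmas~3.3, A.1, A.3, A.4, A.5, comparison of
  two topologies & \eqref{eq:inverse}\\
Isometry & Inversion formula, Lemmas~3.4, A.4
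  & \eqref{eq:inverse}, \eqref{eq:metric_line}\\ \bottomrule
\end{tabular}
\end{table}

The contribution is the reduction to one population; the tools are standard.
Writing a tensor as a matrix by singling out one index is known as
\emph{unfolding} \citep{Kolda2009}. The map $w\mapsto wq^\top$ is a
\emph{congruent Markov embedding} in the sense of \citet{Cencov1982} and
\citet{Campbell1986}, and \eqref{eq:idea} is an instance of the well-known
compatibility of such maps with Fisher-Rao geometry. \citet{Nagaoka2023}
discusses this compatibility for the covariance form, whose matrix is $R$.
None of these results is assumed below.

\subsection{Organization}

Section~\ref{sec:preliminaries} defines the state spaces and their dynamics.
Section~\ref{sec:embedding} states and proves the two embedding theorems.
Section~\ref{sec:games} adds a converse for solution curves, which is proved
in Appendix~\ref{app:proofs} and is not used in Section~\ref{sec:embedding}.
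Section~\ref{sec:conclusion} concludes.

\subsection{Basic Notation}

We write $[k]=\{1,\dots,k\}$ and let $\eins$ be the all-ones vector of the
size required by the context. For vectors or matrices of equal shape,
$a\diamond b$ and $\frac{a}{b}$ are the entrywise product and quotient, and
$\la a,b\ra$ is the sum of the entries of $a\diamond b$. The functions $\log$
and $\exp$ act entrywise. Row $i$ of $X\in\R^{n\times c}$, read as a column
vector, is $X_i\in\R^c$. For $x\in\R^c$, the matrix $x^{(i)}\in\R^{n\times c}$
has $x$ in row $i$ and zeros elsewhere.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Fisher-Rao Geometry, Replicator Dynamics}

The states of one population with $c$ strategies form the open simplex
$\SM_c$, which has the same tangent space $T_0\SM_c$ at every point:
\begin{equation}
  \SM_c=\{w\in\R^c\colon w>0,\ \la\eins,w\ra=1\},\qquad
  T_0\SM_c=\{v\in\R^c\colon \la\eins,v\ra=0\}.
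\end{equation}
At $w\in\SM_c$, the \emph{Fisher-Rao metric} and the linear \emph{replicator
operator} $R_w\colon\R^c\to T_0\SM_c$ are
\begin{equation}\label{eq:def_g_R}
  g_w(u,v)=\Big\la u,\frac{v}{w}\Big\ra,\qquad
  R_w x=w\diamond x-\la w,x\ra\,w .
\end{equation}
A payoff function $f\colon\SM_c\to\R^c$ defines the \emph{replicator dynamics}
$\dot w=R_w f(w)$.

\subsection{Multiple Populations and Assignment Flows}

The \emph{assignment manifold} $\WM=(\SM_c)^n\subset\R^{n\times c}$ holds the
states of $n$ populations, one in each row. Its tangent space is
$T_0\WM=(T_0\SM_c)^n$. The metric and the replicator operator are defined row
by row:
\begin{equation}
  g_W(U,V)=\sum_{i\in[n]}g_{W_i}(U_i,V_i),\qquad
  \ROW_W[X]_i=R_{W_i}X_i .
\end{equation}
A payoff function $F\colon\WM\to\R^{n\times c}$ defines the multi-population
replicator dynamics $\dot W=\ROW_W[F(W)]$. No regularity is imposed on $F$. A
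\emph{solution} of an initial value problem is a differentiable curve in the
state space, defined on an interval containing $0$, which satisfies the
equation and the initial condition. Existence and uniqueness are neither
assumed nor claimed.

\section{Embedding the Assignment Manifold}\label{sec:embedding}

Let $N=c^n$ and index the coordinates of $\R^N$ by $\gamma\in[c]^n$. Following
\citet{Boll2024}, define the product map $T\colon\WM\to\Sn$, the payoff sum
$Q\colon\R^{n\times c}\to\R^N$ and the marginalization
$M\colon\R^N\to\R^{n\times c}$ by
\begin{equation}\label{eq:maps}
  T(W)_\gamma=\prod_{i\in[n]}W_{i,\gamma_i},\qquad
  (QX)_\gamma=\sum_{i\in[n]}X_{i,\gamma_i},\qquad
  (Ma)_{i,j}=\sum_{\gamma\colon\gamma_i=j}a_\gamma .
\end{equation}
The marginals of a positive probability vector are positive probability
vectors, so $M(\Sn)\subseteq\WM$.

\paragraph{Unfolding at population $i$.}
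Fix $i\in[n]$. Arrange the entries of each $a\in\R^N$ as a $c\times c^{n-1}$
matrix, with row index $\gamma_i$ and column index
$\beta=(\gamma_k)_{k\neq i}$. This does not affect entrywise operations or
inner products, and hence does not affect the formulas \eqref{eq:def_g_R} on
$\Sn$. Given $W\in\WM$, put
\begin{equation}\label{eq:wq}
  w=W_i,\qquad q_\beta=\prod_{k\neq i}W_{k,\beta_k},\qquad\text{so that}\qquad
  q^\top\eins=\prod_{k\neq i}\la\eins,W_k\ra=1 .
\end{equation}
For $x\in\R^c$, $a\in\R^N$ and $v\in T_0\SM_c$ we then have
\begin{equation}\label{eq:unfolded}
  T(W)=wq^\top,\qquad Qx^{(i)}=x\eins^\top,\qquad (Ma)_i=a\eins,\qquad
  dT|_W[v^{(i)}]=vq^\top .
\end{equation}
The first three formulas restate \eqref{eq:maps}. The last one holds because
$q$ does not involve row $i$, so that $T(W+tv^{(i)})=(w+tv)q^\top$.

\begin{theorem}[\textbf{Isometric Embedding}; {\citealp[Theorem~3.1]{Boll2024}}]
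\label{thm:isometry}
The map $T\colon\WM\to\Sn$ is a smooth embedding, and its inverse on
$\imT=T(\WM)$ is $M|_\imT$. For all $W\in\WM$ and $U,V\in T_0\WM$,
\begin{equation}\label{eq:isometry}
  g_{T(W)}\big(dT|_W[U],\,dT|_W[V]\big)=g_W(U,V).
\end{equation}
\end{theorem}

\begin{proof}
For each $i$, unfolding at $i$ gives
\begin{equation}\label{eq:inverse}
  \big(MT(W)\big)_i=wq^\top\eins=w=W_i .
\end{equation}
Thus $M\circ T=\mathrm{id}$ and, as $M$ is linear, $M\circ dT|_W=\mathrm{id}$.
So the polynomial map $T$ is an injective immersion with continuous inverse
$M|_\imT$, that is, a smooth embedding.

Both sides of \eqref{eq:isometry} are linear in $V$, so we may take
$V=v^{(i)}$ with $v\in T_0\SM_c$ and unfold at $i$. Put $a=dT|_W[U]$. Then
$a\eins=(Ma)_i=U_i$, and
\begin{equation}\label{eq:metric_line}
  g_{T(W)}\big(a,dT|_W[V]\big)
  =\Big\la a,\frac{vq^\top}{wq^\top}\Big\ra
  =\Big\la a,\frac{v}{w}\eins^\top\Big\ra
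  =\Big\la a\eins,\frac{v}{w}\Big\ra
  =g_W(U,V).\qedhere
\end{equation}
\end{proof}

The use of $M\circ dT|_W=\mathrm{id}$ in the last step is taken from the
original proof. We turn to the main result. Its proof needs nothing from
Theorem~\ref{thm:isometry} except the line \eqref{eq:inverse}.

\begin{theorem}[\textbf{Multi-Population Embedding};
{\citealp[Theorem~3.5]{Boll2024}}]\label{thm:main}
For all $W\in\WM$ and $X\in\R^{n\times c}$,
\begin{equation}\label{eq:intertwine}
  R_{T(W)}[QX]=dT|_W\big[\ROW_W[X]\big].
\end{equation}
Moreover, let $F\colon\WM\to\R^{n\times c}$ be any function, let $W_0\in\WM$
and put $\wh F=Q\circ F\circ M$. Then $T$ carries the vector field of
\begin{equation}\label{eq:multi}
  \dot W=\ROW_W[F(W)],\qquad W(0)=W_0
\end{equation}
to the restriction to $\imT$ of the vector field of
\begin{equation}\label{eq:single}
  \dot p=R_p\wh F(p),\qquad p(0)=T(W_0),
\end{equation}
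and it maps every solution of \eqref{eq:multi} to a solution of
\eqref{eq:single}.
\end{theorem}

\begin{proof}
Both sides of \eqref{eq:intertwine} are linear in $X$, so we may take
$X=x^{(i)}$ and unfold at $i$. Then $\ROW_W[X]=(R_wx)^{(i)}$, and the entries
of $T(W)\diamond QX=(w\diamond x)q^\top$ sum to $\la w,x\ra$. Hence
\begin{equation}\label{eq:main_line}
  R_{T(W)}[QX]=(w\diamond x)q^\top-\la w,x\ra\,wq^\top
  =(R_wx)\,q^\top=dT|_W\big[\ROW_W[X]\big].
\end{equation}
Now apply \eqref{eq:intertwine} to $X=F(W)$. Since $QF(W)=\wh F(T(W))$ by
\eqref{eq:inverse}, this is the claim about vector fields. The claim about
solutions follows by the chain rule.
\end{proof}

Intuitively, the joint population splits each strategy of population $i$ into
copies, one for every choice $\beta$ of the other populations. Under the
payoff $Qx^{(i)}$ all copies of a strategy earn the same, so selection changes
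$w$ and leaves their proportions $q$ alone. The velocity caused by a general
payoff is a sum of $n$ such velocities.

The proofs cover two variants of the setting as they stand.
\begin{itemize}
\item \emph{Unequal strategy sets}, which \citet{Boll2024} also allow. If
population $k$ has $c_k$ strategies, then $\gamma$ ranges over $\prod_k[c_k]$
and the unfolding at $i$ has size $c_i\times\prod_{k\neq i}c_k$. Nothing else
changes in either proof.
\item \emph{Boundary states.} There is no division in
\eqref{eq:wq}, \eqref{eq:unfolded}, \eqref{eq:inverse} or
\eqref{eq:main_line}. So Theorem~\ref{thm:main} holds on the closed simplices,
provided $F$ is defined there and $dT$ is read as the derivative of the
polynomial map $T$ on $\R^{n\times c}$.
\end{itemize}

\section{Multiple Games and the Wright Manifold}\label{sec:games}

The set $\imT$ of product distributions is the generalized \emph{Wright
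manifold}. Since $F$ is arbitrary, \eqref{eq:single} may have several
solutions, and tangency of its vector field to $\imT$ does not by itself keep
all of them on $\imT$. They nevertheless stay there.

\begin{proposition}[\textbf{Correspondence of Solutions}]\label{prop:converse}
Let $F\colon\WM\to\R^{n\times c}$ be any function, let $W_0\in\WM$ and let $I$
be an interval containing $0$. Then $T$ maps the solutions $I\to\WM$ of
\eqref{eq:multi} bijectively onto the solutions $I\to\Sn$ of
\eqref{eq:single}, with inverse $M$.
\end{proposition}
\begin{proof}
Section~\ref{proof:converse}.
\end{proof}

The proof uses the familiar conservation of cross-ratios under additive
payoff; see \citet[Section~2.1]{Hashimoto2013} for two matrix games with two
strategies each.

As an example, let $F(W)_i=A_iW_i$ with matrices $A_i\in\R^{c\times c}$. Then
\begin{equation}
  \wh F(p)_\alpha=\sum_{\gamma\in[c]^n}\sum_{i\in[n]}
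  (A_i)_{\alpha_i,\gamma_i}\,p_\gamma
\end{equation}
is the multi-game payoff of \citet{Hashimoto2006}. A solution which starts on
$\imT$ is therefore the product of $n$ solutions of single games, as observed
in \citet[Section~4]{Boll2024}.

\section{Conclusion}\label{sec:conclusion}

Both embedding theorems rest on pointwise identities which are linear in a
payoff or in a tangent vector, and so can be checked for one population at a
time. With the other populations at rest, $T$ is the linear map
$w\mapsto wq^\top$. The constant factor $q$ sums to one in the marginal,
cancels in the Fisher-Rao metric and factors out of the replicator operator.
These three facts are \eqref{eq:inverse}, \eqref{eq:metric_line} and
\eqref{eq:main_line}.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:converse}}\label{proof:converse}

\begin{proof}
By Theorem~\ref{thm:main} and \eqref{eq:inverse}, $T$ maps solutions to
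solutions and has the left inverse $M$. It remains to show that every solution
$p\colon I\to\Sn$ of \eqref{eq:single} arises in this way.

The linear subspace $\mimg Q\subseteq\R^N$ contains $\eins=Q\eins^{(1)}$ and
all values of $\wh F$. Therefore it contains
\begin{equation}
  \log p(0)=Q\log W_0\qquad\text{and}\qquad
  \tfrac{d}{dt}\log p=\wh F(p)-\la p,\wh F(p)\ra\,\eins .
\end{equation}
For each $z$ orthogonal to $\mimg Q$, the function $\la z,\log p(t)\ra$ thus
vanishes at $0$ and has derivative zero on $I$. It follows that
$\log p(t)\in\mimg Q$ for all $t\in I$.

Fix $t$ and write $\log p(t)=QY$, so that
$p(t)_\gamma=\prod_i\exp(Y_{i,\gamma_i})$. Let $W(t)\in\WM$ arise from
$\exp(Y)$ by normalizing each row. Then $p(t)$ and $T(W(t))$ are proportional
probability vectors, hence equal. By \eqref{eq:inverse}, $W(t)=Mp(t)$. In
particular, $W$ is differentiable and $W(0)=W_0$. Finally,
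\eqref{eq:intertwine} and $M\circ dT|_W=\mathrm{id}$ give
\begin{equation}
  \dot W=MR_{T(W)}[QF(W)]=M\,dT|_W\big[\ROW_W[F(W)]\big]=\ROW_W[F(W)].\qedhere
\end{equation}
\end{proof}

\end{document}
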